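\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\E}{E}
\newcommand{\vh}{\overline{v}}
\newcommand{\vl}{\underline{v}}
\newcommand{\Qh}{\overline{Q}}

\begin{document}

\title{The Welfare Frontier of Committed Spend Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller contracts with a buyer who holds a private forecast of their multi-unit demand. We fix the distribution of realized demand, allow every forecast consistent with it, and let the seller choose an optimal dynamic mechanism. We determine the largest buyer surplus that can accompany each level of profit, and hence the Pareto frontier. The result holds for every bounded distribution of a one-dimensional value and every smooth, strictly convex cost whose marginal cost rises from zero to infinity, with or without a spot market as the outside option. The frontier is given by a minimization over static tariffs, and it is attained by forecasts that are ordered by stochastic dominance. No segmentation of the market improves on it. With constant elasticity demand and a monotone hazard rate, the frontier is traced by single contracts that combine a fixed fee with a cap on the marginal price, and we obtain a necessary and sufficient condition for commitment to benefit buyers under some forecast. Under the same assumptions, there is always a forecast under which commitment lowers total surplus.

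\medskip \noindent \textsc{Keywords:} Sequential Screening, Committed Spend, Nonlinear Pricing, Information Design, Spot Market, Buyer Surplus

\medskip \noindent \textsc{JEL Classification:} D42, D82, D83.
\end{abstract}

\newpage

\section{Introduction}

\subsection{Motivation}

Large users of cloud computing often sign their contracts before they know how much they will use. They promise a payment and receive a lower unit price in return. A regulator who reviews this practice needs to know whether buyers would do better if the provider could only sell on a pay-as-you-go basis.

\citet{bw} model these agreements as sequential screening with multi-unit demand. They derive the optimal contract when the buyer's demand forecasts are ordered and regular, and they study how it responds to a spot market. They leave open the welfare comparison with a market in which buyers cannot commit. Two forces are at work. Commitment lets the seller recover rents through fixed fees, and for that very reason it weakens the seller's motive to distort usage. The balance depends on what buyers know when they sign, which a regulator rarely observes.

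We therefore fix only the distribution of realized demand and consider all forecasts that are consistent with it. A forecast may concern the level of demand, its volatility, or any other feature of its distribution. For each forecast the seller chooses a profit-maximizing dynamic mechanism. We ask how much of the resulting surplus can go to buyers.

Our main result, Theorem \ref{thm:main}, answers this question at every level of profit. It requires a bounded one-dimensional value and a smooth, strictly convex cost, and it allows a spot market. It places no regularity condition on demand or on forecasts. Write the buyer's payoff as $vx-t$ and the seller's cost as $C(x)$. A special case of the theorem is the identity
\[
\max_{\text{forecasts}}\ \text{buyer surplus}
=\min_{w}\ \E\Big[w(v)+\max_{x\ge 0}\,\big(v-C'(x)\big)\big(x-w'(v)\big)\Big].
\]
Here $w$ ranges over the indirect utility functions of pay-as-you-go tariffs, and $w'(v)$ is the service level bought at value $v$. The left side ranges over dynamic screening problems whose types can be infinite-dimensional. The right side is a single static convex program.

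The upper bound comes from a first-order condition: the seller cannot gain by mixing a pay-as-you-go tariff into an optimal mechanism. The main work is to show that this bound is attained. We construct a family of forecasts in which more optimistic buyers regard more values as possible and pay a higher fee for a finer menu. The values enter one by one, at points chosen so that the forecasts average to the given demand distribution. Since the bound also applies to a seller with customer data, private forecasts can do at least as well for buyers as any market segmentation.

We then specialize to the constant elasticity demand of \citet{bw} and assume a monotone hazard rate. Every point of the frontier is generated by one contract, which charges a fee and caps the marginal prices of the optimal pay-as-you-go tariff. Without a spot market, the buyer-optimal cap is the linear monopoly price, and a spot market lowers it. Commitment benefits buyers under some forecast exactly when this cap binds. In the same markets there is always a forecast under which commitment lowers total surplus. We do not characterize the lower boundary of the set of outcomes.

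\subsection{Related Literature}

The model combines the sequential screening of \citet{cl} with the nonlinear pricing of \citet{mr}. Optimal dynamic mechanisms are usually derived by a first-order approach, as in \citet{es} and \citet{pst}, and \citet{bl} show how restrictive that approach can be. \citet{ks} and \citet{bcw} study ex post participation constraints, and \citet{jul} studies type-dependent outside options.

Our question follows \citet{bbm} and \citet{rs}, and two papers are closest to ours. \Citet{vw} varies the buyer's ex ante information in sequential screening with unit demand and characterizes all divisions of surplus. There the buyer-optimal signal yields efficient trade and holds the seller to the static profit. With a strictly convex cost, a seller who is held to the static profit must use the static allocation, so a trade-off appears and its terms have to be found. \citet{hs} identify a related obstacle for segmentation with several products.

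\citet{bhw} find the consumer-optimal segmentation for a screening seller who \emph{observes} the segment, and they also discuss other Pareto weights. They maximize an expected local information rent subject to a majorization constraint. Without a spot market, our static program is a Lagrangian counterpart of theirs. The use of gaps in a support to raise inverse hazard rates, and the constant markup for low values, also appear in their analysis. In our setting the seller observes nothing. The bound must therefore cover arbitrary patterns of binding constraints between forecasts, and the construction must induce each buyer to select the intended menu.

The proofs use several known ideas. Variational inequalities for screening are central to \citet{rc}, and multipliers on incentive constraints are read as flows in \citet{cdw}. Our rule for activating values resembles the barrier of \citet{root} in the Skorokhod embedding problem. The limit argument uses the profit-sharing discount of \citet{mp}.

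\section{Model}

A buyer and a seller contract in period 0 and trade in period 1. In period 1 the buyer privately learns a value $v\in V=[0,\vh]$. If they receive a service level $x\ge0$ and pay $t$, their payoff is $vx-t$ and the seller's is $t-C(x)$. The \emph{market} is the distribution $\mu$ of $v$. It can be any probability measure on $V$.

\begin{assumption}[Cost]\label{as:cost}
$C$ is strictly convex and continuously differentiable, with $C(0)=C'(0)=0$ and $C'(x)\to\infty$ as $x\to\infty$.
\end{assumption}

Let $Q=(C')^{-1}$ and $\Qh=Q(\vh)$. Surplus is $s(v,x)=vx-C(x)$, and its maximum is $S(v)=s(v,Q(v))$. \citet{bw} consider utility $vq^\alpha$ with $\alpha\in(0,1)$ and cost $cq$. For $c>0$, this is the case $x=q^\alpha$ and $C(x)=cx^{1/\alpha}$.

A buyer who signs no contract obtains $u^S(v)$ in period 1. A buyer who signs is bound by the contract.

\begin{assumption}[Outside Option]\label{as:spot}
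$u^S(v)=\int_0^v x^S(y)\,dy$, where $x^S$ is continuous and nondecreasing, and $0\le x^S\le Q$.
\end{assumption}

Without a spot market, $x^S=0$. With constant elasticity and a spot price $p^S>c$ per unit of $q$, we have $x^S(v)=Q(cv/p^S)$. Both assumptions are maintained throughout.

\begin{definition}[Tariff]
A \emph{tariff} is a pair of functions $w:V\to\mathbb R$ and $a:V\to\mathbb R_+$ such that
\[
w(v')\ge w(v)+a(v)(v'-v)\qquad\text{for all }v,v'.
\]
It is \emph{pay-as-you-go} if $w\ge u^S$. The set of pay-as-you-go tariffs is $\mathcal T$.
\end{definition}

Under a tariff, value $v$ chooses the \emph{item} with level $a(v)$ and price $va(v)-w(v)$. The inequality holds if and only if $a$ is nondecreasing and $w(v)=w(0)+\int_0^v a$. The outside option $(u^S,x^S)$ is a tariff, and each of its items covers its cost. Indeed, with $y=C'(x^S(v))\le v$,
\begin{equation}\label{eq:margin}
u^S(v)\le u^S(y)+x^S(v)(v-y)\le S(y)+x^S(v)(v-y)=s(v,x^S(v)).
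\end{equation}

\begin{definition}[Forecast]
A \emph{forecast} is a probability space $(\Theta,F)$ together with a measurable family of distributions $G_\theta$ on $V$ such that $\int G_\theta\,dF(\theta)=\mu$. It is \emph{ordered} if $\Theta\subset\mathbb R$ and $G_\theta$ is weakly increasing in $\theta$ in the sense of first order stochastic dominance.
\end{definition}

The seller knows $F$ and the family $G_\theta$, and the buyer privately observes $\theta$ in period 0. A \emph{mechanism} is a jointly measurable family of tariffs $(u_\theta,x_\theta)$ such that, for all $\theta$ and $\theta'$,
\begin{align}
R(\theta):=\int u_\theta\,dG_\theta&\ge\int u_{\theta'}\,dG_\theta,\tag{IC}\label{eq:IC}\\
R(\theta)&\ge\int u^S\,dG_\theta.\tag{IR}\label{eq:IR}
\end{align}
Writing $x$ for the random level $x_\theta(v)$, buyer surplus, total surplus and profit are
\[
U=\E[R(\theta)],\qquad W=\E[s(v,x)],\qquad \Pi=W-U.
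\]
The seller gains nothing from lotteries, since $C$ is convex, or from turning buyers away, by \eqref{eq:margin}.

A pair $(U,\Pi)$ is \emph{attainable} if it results from a profit-maximizing mechanism for some forecast. The set of mechanisms is convex and $C$ is strictly convex. Hence all optimal mechanisms for a given forecast have almost surely the same allocation, and the same $U$. None of our results depends on how the seller breaks ties.

Our benchmark is a market without commitment, in which both constraints must hold value by value. The seller then chooses a pay-as-you-go tariff. An optimal one exists, because capping $a$ at $\Qh$ preserves $w\ge u^S$ and weakly raises profit, and Helly's selection theorem then applies. Denote its outcome by $(U^0,\Pi^0)$ and its total surplus by $W^0$.

This outcome is attained by the fully informative forecast $\theta=v$, under which $(u_v(v),x_v(v))$ is a pay-as-you-go tariff for every mechanism. The uninformative forecast attains
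\[
U^S=\E[u^S(v)],\qquad \Pi^1=\E[S(v)]-U^S.
\]
Every attainable profit lies in $[\Pi^0,\Pi^1]$. Profit $\Pi^1$ forces $U=U^S$. Profit $\Pi^0$ forces $U=U^0$, because the benchmark tariff is then an optimal mechanism. It remains to study the profit levels in between.

\section{The Welfare Frontier}

We first bound the attainable outcomes and state the main result. We then attain the bound in finite markets, and finally in all markets.

\subsection{A Bound from Pay-as-You-Go Tariffs}

A pay-as-you-go tariff is feasible whatever the buyer knows. It therefore provides a test that every optimal mechanism must pass.

\begin{lemma}[First-Order Condition]\label{lem:foc}
For every forecast, every optimal mechanism and every $(w,a)\in\mathcal T$,
\[
U\le\E\big[w(v)+(v-C'(x))(x-a(v))\big].
\]
\end{lemma}

\begin{proof}
For $\varepsilon\in(0,1]$, the tariffs $(1-\varepsilon)(u_\theta,x_\theta)+\varepsilon(w,a)$ form a mechanism. Optimality gives
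\[
\E\left[\frac{s(v,x+\varepsilon(a-x))-s(v,x)}{\varepsilon}\right]\le\E[w]-U.
\]
The integrand is integrable at $\varepsilon=1$, since optimal profit is finite. By concavity it increases to $(v-C'(x))(a-x)$ as $\varepsilon\downarrow0$. The claim follows by monotone convergence.
\end{proof}

We evaluate outcomes by $U+\gamma W=(1+\gamma)U+\gamma\Pi$ with $\gamma>-1$. Weights $\gamma\ge0$ correspond to the Pareto frontier. Negative weights select outcomes that favor buyers at lower levels of profit. Define
\[
\ell_\gamma(v,a,x)=(v-C'(x))(x-a)+\gamma s(v,x),\qquad
\rho_\gamma(v,a)=\max_{x\ge0}\ell_\gamma(v,a,x).
\]

\begin{lemma}[Local Problem]\label{lem:local}
Let $\gamma>-1$ and $a\ge0$. The maximum in $\rho_\gamma(v,a)$ exists, and every maximizer lies weakly between $a$ and $Q(v)$. If $v<v'$ and $a\le a'$, then every maximizer at $(v,a)$ is at most every maximizer at $(v',a')$.
\end{lemma}

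\begin{proof}
Let $x$ lie outside the interval between $a$ and $Q(v)$, and let $\hat x$ be the nearest endpoint. The first term of $\ell_\gamma$ is zero at $\hat x$ and equals $-|v-C'(x)|\,|x-a|$ at $x$. By strict concavity,
\[
0<s(v,\hat x)-s(v,x)\le|v-C'(x)|\,|x-a|.
\]
Thus moving to $\hat x$ raises $\ell_\gamma$ by at least $(1+\gamma)(s(v,\hat x)-s(v,x))>0$.

For the second claim, let $x>x'$. Passing from $(v,a)$ to $(v',a')$ raises the advantage of $x$ over $x'$ by
\[
(1+\gamma)(v'-v)(x-x')+(a'-a)(C'(x)-C'(x'))>0.
\]
So $x$ cannot be optimal at $(v,a)$ while $x'$ is optimal at $(v',a')$.
\end{proof}

Now consider the static program
\begin{equation}\label{eq:Phi}
\Phi(\gamma)=\min_{(w,a)\in\mathcal T}\E\big[w(v)+\rho_\gamma(v,a(v))\big].
\end{equation}
The function $\rho_\gamma$ is continuous, convex in $a$, and at least $\gamma S(v)$, with equality at $a=Q(v)$. It is therefore nondecreasing in $a$ above $Q(v)$. We may thus impose $a\le\Qh$, and the minimum exists by Helly's theorem. Lemma \ref{lem:foc} shows that every attainable outcome satisfies
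\begin{equation}\label{eq:bound}
U+\gamma W\le\Phi(\gamma)\qquad\text{for all }\gamma>-1.
\end{equation}
This bound uses only a small subset of the seller's possible deviations. Nevertheless it is exact.

\begin{theorem}[Welfare Frontier]\label{thm:main}
Under Assumptions \ref{as:cost} and \ref{as:spot}, the following hold in every market $\mu$ on $[0,\vh]$.
\begin{enumerate}
\item[(i)] For every $\gamma>-1$, the maximum of $U+\gamma W$ over attainable outcomes is $\Phi(\gamma)$.
\item[(ii)] Every profit $\pi\in(\Pi^0,\Pi^1)$ is attainable, and the largest buyer surplus attainable with it is
\[
\min_{\gamma>-1}\ \frac{\Phi(\gamma)-\gamma\pi}{1+\gamma}.
\]
\item[(iii)] Each of the maxima in (i) and (ii) is attained by an ordered forecast.
\end{enumerate}
\end{theorem}

In particular, commitment benefits buyers under some forecast if and only if $\Phi(0)>U^0$. When it cannot benefit them, a single tariff certifies this for all forecasts at once. The next two subsections prove the theorem.

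\subsection{Finite Markets}

Let $\mu$ put mass $\mu_i>0$ on each of $v_1<\dots<v_n$. We identify a function on $V$ with the vector of its values at these points. For $z\in\mathbb R^n$ and $i<n$, write $z_i'=(z_{i+1}-z_i)/(v_{i+1}-v_i)$. Let
\[
\mathcal K=\{w\in\mathbb R^n:\ w'_1\le\dots\le w'_{n-1},\ \ w_i\ge u^S_i\text{ for all }i\}.
\]
A \emph{plan} $\xi$ assigns to each $i$ a finitely supported distribution $\xi_i$ on $[0,Q(v_i)]$, with $\xi_n$ concentrated at $Q(v_n)$. It describes the levels that value $v_i$ is to receive across forecasts. Let $h_i(x)=v_i-C'(x)\ge0$ be the distortion at level $x$, and define
\begin{gather*}
L(\xi,w)=\mu\cdot w+\sum_{i<n}\mu_i\int h_i(x)(x-w_i')\,d\xi_i(x),\\
U(\xi)=\inf_{w\in\mathcal K}L(\xi,w),\qquad W(\xi)=\sum_i\mu_i\int s(v_i,x)\,d\xi_i(x).
\end{gather*}
We first find a plan that reaches the bound, and then a forecast that induces the seller to follow it.

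\begin{lemma}[Saddle Point]\label{lem:saddle}
For every $\gamma>-1$, the maximum of $U(\xi)+\gamma W(\xi)$ over plans exists and is at least $\Phi(\gamma)$. For every maximizer $\xi$ there is $w\in\mathcal K$ such that:
\begin{enumerate}
\item[(a)] $L(\xi,w)=U(\xi)$;
\item[(b)] if $i<j$, every level in the support of $\xi_i$ is at most every level in the support of $\xi_j$;
\item[(c)] $h_i(x)(x-w'_i)\ge0$ for $i<n$ and all $x$ in the support of $\xi_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
A plan enters $L+\gamma W$ only through the means of $h_i(x)$, $h_i(x)x$ and $s(v_i,x)$. These range over a compact convex set, and $L+\gamma W$ is affine in them and affine in $w$. By the minimax theorem of \citet{sion}, the maximum exists and equals the infimum over $\mathcal K$ of
\[
D(w)=\mu\cdot w+\sum_{i<n}\mu_i\rho^i(w_i')+\gamma\mu_nS(v_n),
\qquad \rho^i(a)=\max_{0\le x\le Q(v_i)}\ell_\gamma(v_i,a,x).
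\]
Each $\rho^i$ is continuous, nonincreasing and at least $\gamma S(v_i)$. For $a\ge0$, Lemma \ref{lem:local} shows that it has the same value and maximizers as $\rho_\gamma(v_i,\min\{a,Q(v_i)\})$. In particular it is constant above $Q(v_i)$. Since $\mathcal K\subset\mathbb R^n_+$ is closed and all $\mu_i>0$, $D$ has a minimizer $w$. Together with any maximizing plan it forms a saddle point, which gives (a).

We claim that $0\le w_i'\le Q(v_{i+1})$ for all $i<n$. If $w'_1<0$, replace all coordinates before the smallest one by that smallest one. The new vector is in $\mathcal K$ because $u^S$ is nondecreasing. It has lower coordinates and higher slopes, so $D$ falls strictly, a contradiction.

For the upper bound, let $\beta_i=\min\{w_i',Q(v_{i+1})\}$, and let $\sigma_i=(u^S)_i'\le Q(v_{i+1})$ be the slopes of the vector $u^S$. Both sequences are nondecreasing. Define
\[
\tilde w_1=w_1,\qquad \tilde w_{i+1}=\max\{\tilde w_i+\beta_i(v_{i+1}-v_i),\ u^S_{i+1}\}.
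\]
Then $u^S\le\tilde w\le w$ and $\beta_i\le\tilde w_i'\le\max\{\beta_i,\sigma_i\}$. For $i<n-1$, if $\tilde w'_i=\beta_i$ then $\tilde w_i'\le\beta_{i+1}\le\tilde w'_{i+1}$. Otherwise $\tilde w_{i+1}=u^S_{i+1}$, and $\tilde w'_i\le\sigma_i\le\sigma_{i+1}\le\tilde w'_{i+1}$. Hence $\tilde w\in\mathcal K$. Moreover $\rho^i(\tilde w'_i)\le\rho^i(\beta_i)=\rho^i(w_i')$. Minimality forces $\tilde w=w$, and the claim follows.

Put $a_i=\min\{w'_i,Q(v_i)\}$ for $i<n$ and $a_n=Q(v_n)$. By the claim, $a_i\ge0$ and $a_i\le w'_i\le a_{i+1}$. The upper envelope of $u^S$ and the lines $w_i+a_i(v-v_i)$ thus defines a pay-as-you-go tariff that takes the values $(w_i,a_i)$ at $v_i$. Its objective in \eqref{eq:Phi} is $D(w)$, so $D(w)\ge\Phi(\gamma)$. Finally, at the saddle point $\xi_i$ is supported on maximizers of $\ell_\gamma(v_i,a_i,\cdot)$. Lemma \ref{lem:local} gives (b) and (c).
\end{proof}

The next lemma is the central step. The distortions in a plan can be too large to arise from incentive constraints between adjacent values alone. Some forecasts must then skip values, and their holders must be content with a coarse menu although finer menus are on offer. We achieve this by making the menus grow with the forecast.

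\begin{lemma}[Nested Forecasts]\label{lem:nested}
Suppose that a plan $\xi$ and a vector $w\in\mathcal K$ satisfy (a)--(c). Then there is an ordered forecast, with $\theta$ exponentially distributed with mean one, and an optimal mechanism for it with buyer surplus $U(\xi)$ and total surplus $W(\xi)$. In this mechanism $x_\theta(v)\in[0,\Qh]$ is nondecreasing in $\theta$ and $v$, and \eqref{eq:IR} binds at $\theta=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: Multipliers.} Let $\bar h_i=\int h_i\,d\xi_i$. By (a), $w$ solves a linear program. Hence there are $\nu_i\ge0$ for $1\le i\le n$ and $e_k\ge0$ for $1<k<n$ such that
\begin{equation}\label{eq:kkt}
\mu\cdot z-\nu\cdot z=\sum_{i<n}\mu_i\bar h_iz_i'+\sum_{1<k<n}e_k(z'_k-z'_{k-1})\qquad\text{for all }z\in\mathbb R^n,
\end{equation}
with $w_i=u^S_i$ whenever $\nu_i>0$, and $w'_k=w'_{k-1}$ whenever $e_k>0$. Taking $z$ constant shows that $\nu$ is a probability vector.

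Among all such multipliers, choose those that minimize $\sum_ke_k$. Then $e_k>0$ implies $\nu_k=0$. To see this, suppose both are positive. On $v_{k-1},v_k,v_{k+1}$, the function $w-u^S$ is concave, nonnegative and zero in the middle, so it vanishes at all three points. The linear form $z'_k-z'_{k-1}$ has positive coefficients on $z_{k-1}$ and $z_{k+1}$ and a negative one on $z_k$. We could therefore reduce $e_k$ by a small $\varepsilon$ and add $\varepsilon$ times these coefficients to $\nu$, contrary to minimality.

\emph{Step 2: The forecast.} We treat $\theta\ge0$ as time and let $G_\theta=(g_i(\theta))_i$ be the distribution of a Markov chain on the values, started from $\nu$. At each time some values are \emph{active}. Initially these are $1$, $n$ and all $k$ with $e_k=0$, which include the support of $\nu$. An active value stays active. For active $i<n$, let $i^+$ be the next active value above it.

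Let $m_i(\theta)=\int_0^\theta e^{-\tau}g_i(\tau)\,d\tau$. Each value has a \emph{current level} $x_i(\theta)$. It is the smallest $x$ in the support of $\xi_i$ with $\mu_i\xi_i([0,x])>m_i(\theta)$, or the largest point of the support if there is no such $x$. We abbreviate $h_i(x_i(\theta))$ by $h_i$. The chain jumps from an active $i<n$ to $i^+$ at rate
\[
\frac{h_i}{v_{i^+}-v_i}.
\]
Each inactive $k$ keeps an account $\hat e_k$, which starts at zero. While $i<k<i^+$, it grows at rate
\begin{equation}\label{eq:account}
\frac{d\hat e_k}{d\theta}=e^{-\theta}g_ih_i\,\frac{v_{i^+}-v_k}{v_{i^+}-v_i}.
\end{equation}
When $\hat e_k$ reaches $e_k$, the value $k$ becomes active and its account stops. Initially active values have $\hat e_k=0$.

There are finitely many activations and changes of level, and between them the jump rates are constant. The construction is therefore well defined, and $G_\theta$ is supported on the active values. Except at finitely many times,
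\begin{equation}\label{eq:drift}
\frac{d}{d\theta}\,g(\theta)\cdot z=\sum_i g_ih_i\,\frac{z_{i^+}-z_i}{v_{i^+}-v_i}.
\end{equation}
Here and below, sums involving $g_i$ run over active $i<n$. The right side is nonnegative for nondecreasing $z$, so the family is ordered.

\emph{Step 3: The forecasts average to $\mu$.} Let $m_i$ and $\hat e_k\le e_k$ now denote the limits as $\theta\to\infty$. We must show that $m=\mu$.

The current level is a fixed function of $m_i(\theta)$. Hence $\int_0^\infty e^{-\theta}g_ih_i\,d\theta=J_i(m_i)$, where $J_i(y)$ is the integral of the associated distortion over masses from $0$ to $y$. The function $J_i$ is nondecreasing, and $J_i(\mu_i)=\mu_i\bar h_i$. Also, for $i<j$,
\begin{equation}\label{eq:chord}
\frac{z_j-z_i}{v_j-v_i}=z_i'+\sum_{i<k<j}\frac{v_j-v_k}{v_j-v_i}\,(z'_k-z'_{k-1}).
\end{equation}
Multiply \eqref{eq:drift} by $e^{-\theta}$, integrate by parts, and use \eqref{eq:account} and \eqref{eq:chord}. This gives
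\begin{equation}\label{eq:occ}
m\cdot z-\nu\cdot z=\sum_{i<n}J_i(m_i)z_i'+\sum_{1<k<n}\hat e_k(z_k'-z'_{k-1}).
\end{equation}
Put $d_k=e_k-\hat e_k\ge0$ for $1<k<n$, and $d_1=d_n=0$. Subtract \eqref{eq:occ} from \eqref{eq:kkt}, and take $z_l=-(v_{i+1}-v_i)$ for $l\le i$ and $z_l=0$ for $l>i$. For every $i<n$ we obtain
\begin{equation}\label{eq:rec}
d_{i+1}=d_i+\big[J_i(\mu_i)-J_i(m_i)\big]+(v_{i+1}-v_i)\sum_{l\le i}(\mu_l-m_l).
\end{equation}

Suppose $m\ne\mu$, and let $i$ be the first index at which they differ. Both vectors sum to one, so $i<n$, and \eqref{eq:rec} gives $d_i=0$. If $m_i>\mu_i$, then $d_{i+1}<0$, which is impossible. If $m_i<\mu_i$, then $d_{i+1}>0$. But whenever $d_k>0$, the value $k$ never becomes active, so $m_k=0<\mu_k$. Applying \eqref{eq:rec} repeatedly then gives $d_n>0$, which is also impossible.

Thus $m=\mu$. By the rule for changing levels, the distribution of $x_i(\theta)$ conditional on $v=v_i$ is then $\xi_i$.

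\emph{Step 4: The mechanism.} Let $x_\theta(v)$ be the current level of the largest active value not exceeding $v$, and zero if $v<v_1$. By (b), it is nondecreasing in both arguments. Let $u_\theta(v)=\int_0^vx_\theta-t(\theta)$, where the fee $t(\theta)$ is chosen so that
\begin{equation}\label{eq:rent}
R(\theta)=\nu\cdot u^S+\int_0^\theta\sum_ig_ih_ix_i\,d\tau.
\end{equation}
The difference $R(\theta)-g(\theta)\cdot u_{\theta'}$ vanishes at $\theta=\theta'$. By \eqref{eq:drift}, its derivative in $\theta$ is
\[
\sum_i\frac{g_ih_i}{v_{i^+}-v_i}\int_{v_i}^{v_{i^+}}\big(x_\theta(v)-x_{\theta'}(v)\big)\,dv.
\]
This is nonnegative for $\theta>\theta'$ and nonpositive for $\theta<\theta'$, which proves \eqref{eq:IC}.

Every inactive $k$ has $e_k>0$, so $w$ has constant slope $w'_i$ between $v_i$ and $v_{i^+}$. Since $\nu\cdot w=\nu\cdot u^S$, equations \eqref{eq:drift} and \eqref{eq:rent} give
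\[
R(\theta)=g(\theta)\cdot w+\int_0^\theta\sum_ig_ih_i(x_i-w'_i)\,d\tau.
\]
By (c) and $w\ge u^S$, this proves \eqref{eq:IR}. Integrating against $e^{-\theta}$ and using Step 3 shows that buyer surplus is $L(\xi,w)=U(\xi)$. Total surplus is $W(\xi)$, again by Step 3.

\emph{Step 5: Optimality.} Let $(\hat u_\theta,\hat x_\theta)$ be any mechanism with finite profit, and let $\hat R$ be its rent. For $\varepsilon>0$, \eqref{eq:IC} gives
\[
\hat R(\theta+\varepsilon)-\hat R(\theta)\ge\big(g(\theta+\varepsilon)-g(\theta)\big)\cdot\hat u_\theta\ge0.
\]
So $\hat R$ is nondecreasing. By \eqref{eq:drift} and the definition of a tariff, $\hat R'(\theta)\ge\sum_ig_ih_i\hat x_\theta(v_i)$ almost everywhere. A nondecreasing function grows by at least the integral of its derivative, and $\hat R(0)\ge\nu\cdot u^S$. Therefore
\[
\E[\hat R(\theta)]\ge\nu\cdot u^S+\E\big[(v-C'(x))\,\hat x\big],
\]
and profit is at most $\E[C'(x)\hat x-C(\hat x)]-\nu\cdot u^S$. This expression is maximized pointwise by $\hat x=x$. By \eqref{eq:rent}, our mechanism attains the maximum.
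\end{proof}

\begin{example}\label{ex:three}
Let $C(x)=x^2/2$ and $u^S=0$, and let the values $3,4,5$ have probabilities $\frac9{16},\frac2{16},\frac5{16}$. For $\gamma=0$, the saddle point has $w=(0,1,2)$ and levels $(2,\frac52,5)$. The multiplier $\nu$ is concentrated on the lowest value, and $e_2=\frac18$. The chain first jumps directly from $3$ to $5$. The middle value becomes active at $\theta=\frac23\ln\frac85$, and buyers above this point pay a higher fee for a menu that includes the middle level. Buyer surplus is $\Phi(0)=\frac{51}{32}$, compared with $U^0=\frac{69}{44}$.

There is no forecast under which the seller offers these three levels through one contract. Raising the lowest level by $\varepsilon$ would add $\frac9{16}\varepsilon$ to surplus, to first order, and would cost at most $\frac7{16}\varepsilon$ in rent. A choice between contracts is thus needed to reach the frontier in this market.
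\end{example}

\subsection{General Markets}

We pass from finite markets to general ones by approximation. The point that needs care is that the limiting mechanism remains optimal for the seller.

\begin{lemma}[Limits]\label{lem:limit}
Let $\mu^N\to\mu$ weakly. Suppose that each $\mu^N$ has a forecast and an optimal mechanism with the properties in Lemma \ref{lem:nested}, and that their outcomes $(U^N,\Pi^N)$ converge to $(U,\Pi)$. Then $(U,\Pi)$ is attained in market $\mu$ by an ordered forecast and an optimal mechanism with $x\le\Qh$.
\end{lemma}

\begin{proof}
\emph{Feasibility.} Let $z$ be uniform on $(0,1)$ and independent of $\theta$. Let $v^N(\theta,z)$ be the $z$-quantile of $G^N_\theta$, and put $X^N(\theta,z)=x_\theta^N(v^N(\theta,z))$. The functions $v^N(\theta,z)$, $X^N(\theta,z)$ and $x_\theta^N(v)$ are uniformly bounded and nondecreasing in both arguments. The fees $t^N(\theta)=-u^N_\theta(0)$ are nondecreasing by \eqref{eq:IC}. They lie in $[-u^S(\vh),\vh\Qh]$, since \eqref{eq:IR} holds and binds at zero.

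By Helly's theorem, all four functions converge Lebesgue almost everywhere along a subsequence. Denote the first two limits by $v(\theta,z)$ and $X(\theta,z)$. For $\theta$ in a set $\Theta$ of full measure, $u_\theta^N$ converges uniformly to some $u_\theta$, and $G_\theta^N$ converges weakly to the distribution $G_\theta$ of $v(\theta,\cdot)$. This defines an ordered forecast for $\mu$. The constraints \eqref{eq:IC} and \eqref{eq:IR} pass to the limit on $\Theta$, and buyer surplus is $U$.

Almost surely, $u_\theta(v')\ge u_\theta(v)+X(v'-v)$ for all $v'$. The same therefore holds for $x_\theta(v)=\E[X\mid\theta,v]$. On the exceptional null set, let $x_\theta(v)$ be a one-sided derivative of $u_\theta$. We obtain a mechanism whose profit is at least $\Pi$, by Jensen's inequality.

\emph{Optimality.} It remains to show that no mechanism for the limiting forecast earns more than $\Pi$. Fix one with finite profit $\hat\Pi$, and let $\hat R(\theta)$ and $\hat\pi(\theta)$ be its rent and profit conditional on $\theta$. For a compact set $K$ of items $(x,t)$ and $\varepsilon\in[0,1)$, define
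\[
B_\varepsilon(K,G)=\int\max_{(x,t)\in K}\big[vx-t+\varepsilon(t-C(x))\big]\,dG(v).
\]
This is the buyer's payoff when a share $\varepsilon$ of the seller's margin is rebated. It is continuous in $G$. Let $K$ range over the nonempty finite sets of items drawn from any one tariff of the fixed mechanism. Then
\[
B_0(K,G_\theta)\le\hat R(\theta),\qquad \sup_KB_\varepsilon(K,G_\theta)\ge\hat R(\theta)+\varepsilon\hat\pi(\theta).
\]
The first inequality follows from \eqref{eq:IC}. The second follows by exhausting a countable dense set of the items intended for $\theta$.

Fix $\varepsilon\in(0,1)$. A supremum of continuous functions on a separable metric space equals the supremum of a countable subfamily. So one sequence $K_1,K_2,\dots$ achieves the supremum for every $G$. Let $K_0$ be the set of items of the outside option, which is compact and satisfies $B_0(K_0,G_\theta)\le\hat R(\theta)$ by \eqref{eq:IR}. Write $B^M_\varepsilon(G)=\max_{0\le l\le M}B_\varepsilon(K_l,G)$, and define $B_0^M$ from the same sets.

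Under the $N$th forecast, the seller can offer the contracts $K_0,\dots,K_M$ with the rebate. This satisfies \eqref{eq:IR} by \eqref{eq:margin}. A buyer with belief $G$ obtains $B_\varepsilon^M(G)$, of which at most $B_0^M(G)$ is payoff before the rebate. The expected rebate is thus at least the difference, and the seller keeps $(1-\varepsilon)/\varepsilon$ times the rebate. Hence
\[
\Pi^N\ge\frac{1-\varepsilon}{\varepsilon}\int_0^\infty\big[B^M_\varepsilon(G^N_\theta)-B^M_0(G_\theta^N)\big]e^{-\theta}d\theta.
\]
Let $N\to\infty$, bound $B_0^M(G_\theta)$ by $\hat R(\theta)$, and then let $M\to\infty$. Bounded and monotone convergence give $\Pi\ge(1-\varepsilon)\hat\Pi$. Finally let $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call $(U,W)$ a \emph{frontier point} with weight $\gamma>-1$ if $W$ is a subgradient of $\Phi$ at $\gamma$ and $U=\Phi(\gamma)-\gamma W$. We show that $\Phi$ is convex and that every frontier point is attained by an ordered forecast.

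Consider first a finite market. Lemmas \ref{lem:saddle} and \ref{lem:nested}, together with \eqref{eq:bound}, give
\[
\Phi(\gamma)=\max_W\,[\Psi(W)+\gamma W],\qquad \Psi(W)=\max\{U(\xi):W(\xi)=W\},
\]
where $\Psi=-\infty$ if there is no such plan. The function $\Psi$ is proper, concave and upper semicontinuous. Hence $\Phi$ is convex, and its subgradients at $\gamma$ are exactly the maximizers $W$ \citep[Theorem 23.5]{rock}. Every frontier point therefore comes from a maximizing plan, and Lemma \ref{lem:nested} attains it.

For a general market, let $[v]$ be $v$ rounded down to a multiple of $1/N$. Let $\mu^N$ be the distribution of $[v]$, and $\Phi^N$ the corresponding value of \eqref{eq:Phi}. Given a minimizer $(w^N,a^N)$ with $a^N\le\Qh$, put
\[
a(v)=a^N([v]),\qquad w(v)=w^N(0)+\Qh/N+\int_0^va.
\]
Monotonicity of $a^N$ gives $0\le\int_0^v(a^N-a)\le\Qh/N$. So $(w,a)\in\mathcal T$ and $w(v)\le w^N([v])+2\Qh/N$. Since $\rho_\gamma$ is uniformly continuous on $V\times[0,\Qh]$, it follows that $\Phi(\gamma)\le\liminf\Phi^N(\gamma)$. Attainable outcomes are uniformly bounded, so Lemma \ref{lem:limit} and \eqref{eq:bound} give $\limsup\Phi^N(\gamma)\le\Phi(\gamma)$. Thus $\Phi$ is convex, and $\Phi^N\to\Phi$ locally uniformly.

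Let $W$ be a subgradient of $\Phi$ at $\gamma$. Let $\gamma^N$ minimize $\Phi^N(y)-Wy+(y-\gamma)^2$ on a small compact interval around $\gamma$. Then $\gamma^N\to\gamma$, and for large $N$ the number $W-2(\gamma^N-\gamma)$ is a subgradient of $\Phi^N$ at $\gamma^N$. Every frontier point of $\mu$ is therefore a limit of frontier points of $\mu^N$, and Lemma \ref{lem:limit} attains it. With \eqref{eq:bound}, this proves (i).

The frontier points form a connected set, because the graph of the subdifferential of a convex function on an open interval is connected. Each of them satisfies
\[
(1+\gamma)U+\gamma\Pi\ge(1+\gamma)U^0+\gamma\Pi^0,\qquad U+\gamma W\ge U^S+\gamma\E[S(v)].
\]
As $\gamma\downarrow-1$, the first inequality gives $\Pi\to\Pi^0$. As $\gamma\to\infty$, the second gives $W\to\E[S(v)]$. Since $x\le\Qh$ and $s(v,\cdot)$ has a unique maximizer, this implies $\E|v-C'(x)|\to0$. Lemma \ref{lem:foc} with the tariff $(u^S,x^S)$ then gives $U\to U^S$, so $\Pi\to\Pi^1$.

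Hence every $\pi\in(\Pi^0,\Pi^1)$ is the profit of a frontier point. That point has $U=(\Phi(\gamma)-\gamma\pi)/(1+\gamma)$ for its own weight $\gamma$. By \eqref{eq:bound}, this expression bounds buyer surplus at profit $\pi$ for every weight. This proves (ii) and (iii).
\end{proof}

The frontier does not move if we allow richer information on either side.

\begin{corollary}[Seller Data and Gradual Learning]\label{cor:data}
Suppose that the seller can condition its offer on a public signal, and that the buyer receives and reports finitely many private signals before learning $v$. For every outcome of an optimal mechanism in this larger model, some ordered forecast in the original model yields the same profit and at least as much buyer surplus.
\end{corollary}

\begin{proof}
Mix the levels and payments of an optimal direct mechanism with those of a pay-as-you-go tariff applied to the final report. The payoff from each reporting strategy is the corresponding mixture of its two payoffs, so truthful reporting and participation remain optimal. Lemma \ref{lem:foc} and \eqref{eq:bound} therefore still hold. Profit again lies in $[\Pi^0,\Pi^1]$, with buyer surplus $U^0$ and $U^S$ at the endpoints. For all other profit levels, apply Theorem \ref{thm:main}.
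\end{proof}

Market segmentation is the case in which the buyer knows $v$ from the start. Whatever a segmentation can deliver to buyers in aggregate can thus be matched without any customer data, by a suitable private forecast and contracts signed in advance.

\section{Constant Elasticity Demand}

We now return to the preferences of \citet{bw} and solve for the frontier in closed form. We then show that commitment can also reduce efficiency.

\begin{assumption}[Constant Elasticity and Monotone Hazard Rate]\label{as:mhr}
$C(x)=cx^{1/\alpha}$ with $c>0$ and $\alpha\in(0,1)$, and the outside option is a spot price $p^S\in(c,\infty]$. The market has a continuous, positive density $f$ on its support $[\vl,\vh]$. The inverse hazard rate $h(v)=\bar\mu(v)/f(v)$ is nonincreasing, where $\bar\mu(v)=\mu((v,\vh])$.
\end{assumption}

Write $\varphi(v)=v-h(v)$, $\eta=\alpha/(1-\alpha)$ and $r^S=c/p^S$. Then $Q(y)=(\alpha y/c)^\eta$ and $x^S(v)=Q(r^Sv)$. A buyer with value $v$ chooses the level $Q(y)$ when the marginal price of $q$ is $cv/y$.

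\subsection{Two-Part Tariffs on the Frontier}

For $r\in[r^S,1)$, define on $[\vl,\vh]$
\[
h_r(v)=\min\{h(v),(1-r)v\},\qquad x_r(v)=Q(v-h_r(v))=Q\big(\max\{\varphi(v),rv\}\big).
\]
This is the static monopoly allocation with the marginal price capped at $c/r$. Let
\[
U_r=U^S+\E\big[h_r(v)\big(x_r(v)-x^S(v)\big)\big],\qquad W_r=\E[s(v,x_r(v))].
\]
We match caps to weights by the equation
\begin{equation}\label{eq:match}
(1+\gamma)\eta=\frac{r}{1-r}\left(1-\Big(\frac{r^S}{r}\Big)^{\eta}\right).
\end{equation}
The right side increases continuously from $0$ to $\infty$ on $(r^S,1)$, so each $\gamma>-1$ corresponds to exactly one $r$. Let $r^*$ correspond to $\gamma=0$.

\begin{proposition}[Fixed Fee and Price Cap]\label{prop:cap}
Under Assumption \ref{as:mhr}:
\begin{enumerate}
\item[(i)] The frontier points are exactly the pairs $(U_r,W_r)$ with $r\in(r^S,1)$. Each is attained by an ordered forecast under which all buyers sign the same contract, with a positive fixed fee and allocation $x_r$.
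\item[(ii)] The optimal pay-as-you-go tariff has allocation $x_{r^S}$.
\item[(iii)] The largest attainable buyer surplus is $U_{r^*}$. It exceeds $U^0$ if and only if $\varphi(\vl)<r^*\vl$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The forecast.} On $[\vl,\vh)$, the function
\begin{equation}\label{eq:nu}
\bar\nu(v)=\bar\mu(v)-f(v)h_r(v)=\bar\mu(v)\max\Big\{0,\ 1-\frac{(1-r)v}{h(v)}\Big\}
\end{equation}
is continuous, nonincreasing, and zero near $\vh$. It is the survival function of a distribution $\nu$ on $[\vl,\vh)$. The mass of $\nu$ at $\vl$ is $f(\vl)h_r(\vl)$, which is zero if $\vl=0$.

Fix $r\in(r^S,1)$. Draw $z\sim\nu$ and an independent exponential $\theta$ with mean one, and define $v(\theta,z)$ by
\[
\int_z^{v(\theta,z)}\frac{dy}{h_r(y)}=\theta.
\]
This is well defined because $1/h_r\ge1/h$ has a divergent integral at $\vh$. The buyer observes only $\theta$. Since $\partial v/\partial\theta=h_r(v)\ge0$, the family is ordered.

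To check that $v$ has distribution $\mu$, let
\[
P(y)=\Pr[z\le y<v(\theta,z)]=\int_{[\vl,y]}\exp\Big(-\int_z^y\frac1{h_r}\Big)d\nu(z).
\]
Both $P$ and $fh_r=\bar\mu-\bar\nu$ solve $dP=d\nu-(P/h_r)\,dy$ on $(\vl,\vh)$, and both tend to $\nu(\{\vl\})$ at $\vl$. Their difference solves the homogeneous equation, so its absolute value is nonincreasing and it is zero. Hence $\Pr[v>y]=\bar\nu(y)+P(y)=\bar\mu(y)$.

\emph{The contract.} Extend $x_r$ by $Q(rv)$ below $\vl$. Offer every buyer $u(v)=\int_0^vx_r-t$, with $t$ chosen so that $\int(u-u^S)\,d\nu=0$. Since $x_r(v)>x^S(v)$ for $v>0$, the fee is positive and $u-u^S$ is increasing. Thus \eqref{eq:IR} holds. The derivative of $\E[u-u^S\mid\theta]$ is $\E[h_r(x_r-x^S)\mid\theta]$, so buyer surplus is $U_r$.

In any mechanism, \eqref{eq:IC} gives
\[
\hat R(\theta+\varepsilon)-\hat R(\theta)\ge\int\hat x_\theta(v(\theta,z))\,\big[v(\theta+\varepsilon,z)-v(\theta,z)\big]\,d\nu(z)\ge0.
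\]
By Fatou's lemma, $\hat R'(\theta)\ge\E[h_r\hat x\mid\theta]$ almost everywhere. As in Step 5 of Lemma \ref{lem:nested}, profit is at most $\E[(v-h_r)\hat x-C(\hat x)]-\int u^Sd\nu$. Our contract maximizes this bound and attains it, so it is optimal.

\emph{The certificate.} Let $\gamma$ correspond to $r$, and put $\psi(y)=y^\eta[1-(1+\gamma)\eta(1-y)/y]$ for $y>0$. This function is negative up to its unique zero and strictly increasing thereafter. By \eqref{eq:match}, $\psi(r)=(r^S)^\eta$. Define
\[
a(v)=Q(v)\,\psi\big(\max\{\varphi(v)/v,\ r\}\big)
\]
for positive $v\in[\vl,\vh]$, and $a=x^S$ elsewhere. Since $\varphi(v)/v$ is nondecreasing, so is $a$. Also $a\ge x^S$, with equality wherever $h_r<h$. With $w(v)=\int_0^va$, we thus have $(w,a)\in\mathcal T$ and
\begin{equation}\label{eq:Ew}
\E[w]-U^S=\E[h\,(a-x^S)]=\E[h_r\,(a-x^S)].
\end{equation}
The derivative of $\ell_\gamma(v,a(v),Q(y))$ in $y$ is $a(v)-Q(v)\psi(y/v)$. Hence $x_r(v)$ is the unique maximizer of $\ell_\gamma(v,a(v),\cdot)$. By \eqref{eq:Ew},
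\[
\Phi(\gamma)\le\E[w+\rho_\gamma(v,a)]=U_r+\gamma W_r,
\]
and \eqref{eq:bound} gives equality. By \eqref{eq:bound} again, $W_r$ is a subgradient of $\Phi$ at $\gamma$. It varies continuously with $\gamma$, so $\Phi$ is differentiable and there are no other frontier points. This proves (i).

\emph{The comparison.} Consider the pay-as-you-go tariff with $w(0)=0$, levels $x^S$ below $\vl$, and levels $x_{r^S}$ on $[\vl,\vh]$. The calculation in \eqref{eq:Ew} shows that it yields $(U_{r^S},W_{r^S})$. This is the limit of the frontier points as $\gamma\downarrow-1$, so its profit is $\Pi^0$. This proves (ii).

If $\varphi(\vl)\ge r^*\vl$, then $h_{r^*}=h_{r^S}=h$ throughout, and $U_{r^*}=U^0$. Otherwise $x_{r^*}\ne x_{r^S}$ on an interval. Apply Lemma \ref{lem:foc} to the fully informative forecast and the certificate for $\gamma=0$. Uniqueness of the local maximizer gives $U^0\le\E[w+\ell_0(v,a,x_{r^S})]<\Phi(0)$. This proves (iii).
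\end{proof}

Each of these contracts is a two-part tariff. If the fee is collected as a minimum payment in period 1, it is a committed spend contract in the sense of \citet{bw}.

Without a spot market, $r^*=\alpha$. The buyer-optimal cap is then $c/\alpha$, the price of a monopolist who is restricted to linear pricing. If the optimal pay-as-you-go tariff already serves every value at a marginal price no higher than this, then commitment cannot raise buyer surplus, whatever buyers know. A spot market lowers the cap. For $\alpha=\frac12$, it is the harmonic mean of marginal cost and the spot price. Since $r^*>r^S$, some forecast benefits buyers whenever the spot price changes the pay-as-you-go allocation.

\begin{example}\label{ex:unif}
Let $v$ be uniform on $[0,1]$, with $\alpha=c=\frac12$ and no spot market. In terms of $b=(1-r)/(2-r)\in(0,\frac12)$, the frontier is
\[
U=\frac b3-\frac{b^2}2,\qquad \Pi=\frac{1+(1-2b)^2}{12}.
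\]
It runs from the benchmark $(U^0,\Pi^0)=(\frac1{24},\frac1{12})$ to full extraction $(0,\frac16)$. The buyer-optimal point is $(\frac1{18},\frac5{54})$, with a fee of $\frac1{27}$ and a price cap of $1$. Commitment can therefore raise buyer surplus by one third, and by no more.
\end{example}

\subsection{Efficiency Losses from Commitment}

In Proposition \ref{prop:cap}, commitment moves every allocation weakly toward efficiency. This is a feature of the forecasts on the frontier. Other forecasts have the opposite effect.

\begin{proposition}[Commitment Can Lower Total Surplus]\label{prop:loss}
Under Assumption \ref{as:mhr}, consider the ordered forecast that reveals $v$ when $v<\vh-\varepsilon$ and otherwise reveals only that $v\ge\vh-\varepsilon$. For all sufficiently small $\varepsilon>0$, an optimal mechanism exists and has $W<W^0$ and $U<U^0$.
\end{proposition}

\begin{proof}
Let $b=\vh-\varepsilon$ and $y(v)=v-h_{r^S}(v)$, and let $\nu$ be given by \eqref{eq:nu} with $r=r^S$. Near $\vh$, the distribution $\nu$ has no mass and
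\[
y(v)=\varphi(v)=\vh-2(\vh-v)+o(\vh-v).
\]
We choose $d=\vh-\lambda\varepsilon$ so that
\begin{equation}\label{eq:d}
\int_d^b\big(y(v)-y(d)\big)\,d\mu(v)=\int_b^{\vh}\bar\mu(v)\,dv.
\end{equation}
After division by $f(\vh)\varepsilon^2$, the two sides converge to $(\lambda-1)^2$ and $\frac12$, uniformly for $\lambda\in[1,2]$. So a solution exists for small $\varepsilon$, and $\lambda\to1+1/\sqrt2$.

Take any mechanism. On $[\vl,b)$, the rents $\hat R(v)$ and levels $\hat x(v)$ of the informed buyers satisfy the tariff inequality. Extend $\hat R$ linearly to $[b,\vh]$ with slope $\hat x(b-)$. The pooled buyer can imitate informed buyers just below $b$, so their rent is at least $\E[\hat R(v)\mid v\ge b]$. Using $\bar\mu-\bar\nu=fh_{r^S}$ and \eqref{eq:IR}, buyer surplus is at least
\[
\E[\hat R(v)]\ge\int u^Sd\nu+\int_{\vl}^bh_{r^S}\,\hat x\,d\mu+\hat x(b-)\int_b^{\vh}\bar\mu(v)\,dv.
\]
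By \eqref{eq:d} and monotonicity of $\hat x$, the last term is at least $\int_d^b(y-y(d))\hat x\,d\mu$. Profit is therefore at most
\[
\int_{\vl}^b\big[\min\{y(v),y(d)\}\,\hat x(v)-C(\hat x(v))\big]d\mu+\int_b^{\vh}S\,d\mu-\int u^Sd\nu.
\]

The maximum of this bound is attained by two contracts. The first is the tariff from the proof of Proposition \ref{prop:cap}(ii), with all levels above $Q(y(d))$ removed. Its utility $w$ equals $u^S$ on the support of $\nu$. It also satisfies $w\ge u^S$, because $y(d)\ge r^S\vh$ for small $\varepsilon$. The second contract sells at cost, for a fee $t$ that makes the pooled buyer indifferent between the two. The function $S-t-w$ is nondecreasing and has mean zero on $[b,\vh]$, so no informed buyer prefers the second contract. All the inequalities above then hold with equality.

The allocation differs from the benchmark only on $[d,\vh]$. For $v$ and $y$ near $\vh$, the loss $S(v)-s(v,Q(y))$ is $\frac12Q'(\vh)(v-y)^2(1+o(1))$. Measure losses in units of $\frac12f(\vh)Q'(\vh)\varepsilon^3$, and set $\lambda=1+1/\sqrt2$, so that $2\lambda-1=\sqrt2\lambda$. The losses on $[d,\vh]$ without and with commitment converge to
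\[
\int_0^\lambda\tau^2d\tau=\frac{\lambda^3}3
\qquad\text{and}\qquad
\int_1^\lambda(2\lambda-\tau)^2d\tau=(2\sqrt2-1)\frac{\lambda^3}3.
\]
The second is larger, so $W<W^0$ for small $\varepsilon$. Since $\Pi\ge\Pi^0$, also $U<U^0$.
\end{proof}

Here the largest customers commit and consume efficiently. To protect the fee that they pay, the seller withdraws the largest quantities from its pay-as-you-go offer. The resulting loss among uncommitted customers exceeds the efficiency gain among committed ones.

\section{Conclusion}

The effect of committed spend contracts depends on what buyers know when they sign. We have shown that the best case for buyers, at every level of profit, can be computed from the distribution of realized demand, the cost function and the outside option. With constant elasticity and a monotone hazard rate, one price comparison determines whether buyers can gain at all.

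Two observations bear on policy. If the price cap in Proposition \ref{prop:cap}(iii) does not bind, a claim that commitments benefit customers as a group must rest on something outside this model, such as savings in capacity costs. And a review that looks only at committed customers can miss the harm, since the efficiency loss in Proposition \ref{prop:loss} falls on customers who do not commit.

We have not determined the lowest buyer surplus that is compatible with each level of profit. The regime in which the seller screens forecasts but buyers may withdraw after learning their value also remains to be analyzed. Finally, the argument of Lemma \ref{lem:foc} extends to several services, but the construction in Lemma \ref{lem:nested} relies on values being ordered. The frontier for a portfolio of services is an open question.

\end{document}
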